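# Rational Flows and the Limits of MILP Restrictions for the Pooling Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixed integer linear program (MILP) with rational coefficients that restricts the pooling problem can never do better than the rational feasible flows. We ask how much of the optimal value such flows can reach. We consider the standard pooling problem with $n$ output nodes, rational data and exact feasibility. The answer depends on the dimension $d$ of the affine hull of the input specification vectors, which is at most the number of specifications. The worst-case ratio of the optimal value to the supremum over rational flows equals $1$ for $d\le1$, lies between $\sqrt{n/2}$ and $2\sqrt n$ for $d=2$, and equals $n$ for $d\ge3$. We then give an explicit MILP restriction that, for each fixed $\epsilon>0$, has polynomial size and guarantee $1+\epsilon$ when $d\le1$ and $(2+\epsilon)\sqrt n$ when $d=2$. The same guarantees hold for piecewise-linear relaxations whose mesh is chosen according to the encoding length of the instance. This answers the question of Dey and Gupte (2015) whether MILP restrictions can improve on the factor $n$. With one or two specifications they can. With three, no restriction with rational coefficients can, whatever its size.

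*Key words:* Pooling Problem, Mixed Integer Programming, Restrictions and Relaxations, Rational Solutions

## 1. Introduction: Pooling Problem and its Rational Flows

### 1.1. The Pooling Problem

In the pooling problem of Haverly (1978), raw materials from input nodes $I$ are mixed in pools $L$ and mixed again at output nodes $J$. Let $n=|J|$. Input $i$ has a vector $\lambda^i\in\mathbb Q^K$ of specification values. These values mix linearly, and the blend at output $j$ must lie between the vectors $a^j$ and $b^j$. Arcs have weights $f$, and every node or arc $e$ has a capacity $c_e>0$. All data are rational, and $N$ denotes their encoding length.

We treat the standard problem, which has no arcs between pools. A direct arc from an input to an output is regarded as a pool with one in-arc and one out-arc.

Let $\Delta_l$ be the simplex of probability vectors on the inputs adjacent to pool $l$. The variables are the compositions $q_l$, the flows $y_{lj}$ on the out-arcs of pools, and the flows $v_{ilj}$ on the paths of the network. The problem is

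$$\max\ f(v):=\sum_{i,l,j}(f_{il}+f_{lj})\,v_{ilj}\tag{1a}$$

$$\text{s.t.}\quad v_{ilj}=q_{il}\,y_{lj},\qquad q_l\in\Delta_l,\qquad y\ge0,\tag{1b}$$

$$a^j\sum_{i,l}v_{ilj}\le\sum_{i,l}\lambda^iv_{ilj}\le b^j\sum_{i,l}v_{ilj}\qquad\forall j\in J,\tag{1c}$$

$$\sum_{\text{paths }(i,l,j)\text{ through }e}v_{ilj}\le c_e\qquad\text{for all nodes and arcs }e.\tag{1d}$$

We write $PQ$ for the set of feasible flows $v$ and $z^*$ for the optimal value. The *dimension* of an instance is
$$d:=\dim\operatorname{aff}\{\lambda^i:i\in I\}\le\min\{|K|,\,|I|-1\}.$$
The problem is strongly NP-hard already for one specification (Haugland 2016).

### 1.2. MILP Based Restrictions and Relaxations

A *MILP restriction* is a MILP with rational coefficients and objective (1a) whose feasible region projects into $PQ$. It has *guarantee* $C$ if its value is at least $z^*/C$. Restrictions obtained by discretization have been studied by Pham et al. (2009), Dey and Gupte (2015) and Gupte et al. (2017), among others. Xiang et al. (2026) give a recent account of these and other heuristics.

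Dey and Gupte introduced two families. The uniform model $\mathbb U(\tau)$ requires each pool to divide its throughput among the outputs in multiples of $1/\tau$. The asymmetric model $\mathbb A(\tau)$ uses multiples of $2^{1-\tau}$. They showed that, for each fixed $\tau$, both models have worst-case ratio exactly $n$. Their Question 2 asks whether some other MILP restriction has a better guarantee. The survey of Letsios et al. (2019) still lists $n$ as the only known approximation guarantee for pooling.

We also consider the relaxation $\mathbb S(\tau)$. It cuts the range of each $q_{il}$ into $2^\tau$ equal intervals and replaces the product in (1b) by its McCormick envelopes on each interval. It can be written with $\tau$ binary variables per input arc (Misener et al. 2011). Its feasible points satisfy (1c), (1d), $q_l\in\Delta_l$, $0\le y_{lj}\le c_{lj}$, $v\ge0$ and
$$|v_{ilj}-q_{il}y_{lj}|\le c_{lj}2^{-\tau}.\tag{2}$$
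Dey and Gupte proved that every piecewise-linear scheme fixed in advance has worst-case ratio $n$, even on instances with two inputs.

### 1.3. Rational Flows

In the tight examples just mentioned, the instance is chosen after the discretization. We ask what happens in the opposite order, when the instance is fixed and the restriction may be refined without limit. Define
$$z^{\mathbb Q}:=\sup\{f(v):v\in PQ\text{ is rational}\}.$$

Fixing the integer variables of a MILP restriction leaves a rational polyhedron, in which rational points are dense. Hence *no MILP restriction has value above $z^{\mathbb Q}$*. Conversely, every rational feasible flow belongs to some $\mathbb U(\tau)$, so $\sup_\tau z^{\mathbb U}(\tau)=z^{\mathbb Q}$.

Let $z^{LP}$ be the value of the linear program (LP) obtained by replacing (1b) with $v\ge0$. Dey and Gupte (2015, proof of Proposition 1) obtain a feasible flow from an optimal solution of this LP by keeping only its most profitable output. Applied to an optimal vertex, this gives
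$$z^{\mathbb Q}\le z^*\le z^{\mathbb S}(\tau)\le z^{LP}\le n\,z^{\mathbb Q}.\tag{3}$$

To our knowledge, the ratio $z^*/z^{\mathbb Q}$ has not been studied. Related phenomena are known for other problems. Bienstock et al. (2020) study the existence and size of rational solutions in polynomial optimization. Abrahamsen et al. (2017) show that irrational guards can be necessary in the art gallery problem. For a real constraint satisfaction problem, Stade (2026) proves constant-factor upper and lower bounds on what solutions of small encoding length can achieve.

## 2. Overview of Results

### 2.1. Results on Rational Flows

Section 3 determines the worst-case ratio $z^*/z^{\mathbb Q}$, exactly for $d\ne2$ and within a constant factor for $d=2$.

| Dimension | Worst-case $z^*/z^{\mathbb Q}$ | Guarantee of a polynomial-size restriction |
|---|---|---|
| $d\le1$ | $1$ | $1+\epsilon$ (Theorem 2) |
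| $d=2$ | between $\sqrt{n/2}$ and $2\sqrt n$ | $(2+\epsilon)\sqrt n$ for fixed $\epsilon$ (Theorem 2) |
| $d\ge3$ | $n$ | $n$ (Dey and Gupte 2015) |

The lower bounds need no complexity assumption. They apply to every algorithm that returns an exactly feasible rational flow, regardless of its running time.

The three cases have a geometric explanation. View each pool as a point in specification space. If the pools feeding an output span the whole space, the output can absorb a small rounding of these points by adjusting its inflows. In dimension two, the one real obstacle is an output whose pools lie on an irrational line. Distinct lines through a common point meet nowhere else, so all such outputs that share a pool can be repaired together. This leads to the square root. In dimension three, a single irrational line can be the only way to serve two or more outputs, and can serve all of them.

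### 2.2. Results on MILP Based Restrictions and Relaxations

Section 4 introduces a *batch restriction*, in which each pool prepares one batch and sends an integer number of copies of it to each output. We show that polynomially many binary digits give the guarantees in the table. The proof starts from a solution of $\mathbb S(\tau)$ and repairs it, so it bounds the relaxation and the restriction at the same time.

The quantitative difficulty is that pools can be nearly collinear to arbitrarily high precision. We handle this by choosing a scale at which, for most of the objective value, every relevant quantity is either negligible or large.

## 3. Quality of Rational Flows

Let $\Gamma_d(n)$ be the supremum of $z^*/z^{\mathbb Q}$ over instances with $n$ outputs, dimension at most $d$ and $z^*>0$.

**Theorem 1 (Quality of Rational Flows).** *For every $n\ge1$:*

1. $\Gamma_1(n)=1$.
2. $\sqrt{n/2}\le\Gamma_2(n)\le2\sqrt n$.
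3. $\Gamma_d(n)=n$ *for all $d\ge3$.*

*The lower bounds in parts 2 and 3 hold with $|K|=2$ and $|K|=3$, respectively.*

We prove the lower bounds here. In both constructions the outputs have capacity 1 and the other capacities are too large to matter. Arcs into outputs have weight 1 and all other arcs have weight 0. Note that if $v\in PQ$ is rational, then $q$ can be chosen rational.

**Proposition 1.** *For every $n$ there is an instance with $n$ outputs and two specifications such that $z^*/z^{\mathbb Q}\ge\sqrt{n/2}$.*

*Proof.* Let $M=\lfloor\sqrt{2n}\rfloor+1$. Let $G$ be a simple graph on $\{1,\dots,M\}$ with $n'=\min\{n,\binom M2\}$ edges. Its vertices will be pools and its edges will be outputs. We add $n-n'$ further outputs whose arcs have weight 0.

**Claim 1.** *There are distinct even integers $t_1,\dots,t_M$ such that, for every oriented cycle of $G$,*
$$\prod_{(l,l')}(t_{l'}-t_l+\sqrt2)\ \ne\ \prod_{(l,l')}(t_{l'}-t_l-\sqrt2),\tag{4}$$
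*where the products run over the arcs of the cycle.*

For a cycle of length $k\ge3$, give its vertices the values $0,\sqrt2,\dots,(k-1)\sqrt2$ in order. The right side of (4) vanishes and the left side does not. So the difference of the two sides is a nonzero polynomial in $t$. Finitely many nonzero polynomials, including the differences $t_l-t_{l'}$, have a common non-root in $(2\mathbb Z)^M$. ◇

Define
$$P_l(x)=(2t_l+x,\ t_l^2+t_lx),\qquad \mu_{ll'}=\Big(t_l+t_{l'},\ \frac{t_l^2+t_{l'}^2}{2}-1\Big).$$
Pool $l$ has two private inputs with specification vectors $P_l(1)$ and $P_l(2)$. It therefore produces $P_l(x_l)$ for some $x_l\in[1,2]$. The output for the edge $ll'$ is adjacent to pools $l$ and $l'$ and requires the blend $\mu_{ll'}$ exactly.

Put $h=t_{l'}-t_l$. The invertible linear map $(X,Y)\mapsto(X,\,2Y-(t_l+t_{l'})X)$ sends $P_l(x_l)-\mu_{ll'}$ and $P_{l'}(x_{l'})-\mu_{ll'}$ to
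$$(x_l-h,\ 2-hx_l)\quad\text{and}\quad(x_{l'}+h,\ 2+hx_{l'}).\tag{5}$$

**Claim 2.** $z^*=n'$.

Set $x_l=\sqrt2$ for all $l$. The vectors (5) become $(\sqrt2-h)(1,\sqrt2)$ and $(\sqrt2+h)(1,\sqrt2)$. They point in opposite directions because $|h|\ge2$. Hence each target lies between its two pools, and all $n'$ outputs can be filled. ◇

**Claim 3.** $z^{\mathbb Q}\le M-1$.

If the output $ll'$ receives flow, the vectors (5) are linearly dependent, so
$$(h^2+2)(x_l-x_{l'})+2h(x_lx_{l'}-2)=0.$$
After multiplication by $2\sqrt2$, this equation reads
$$(h+\sqrt2)^2(x_l-\sqrt2)(x_{l'}+\sqrt2)=(h-\sqrt2)^2(x_l+\sqrt2)(x_{l'}-\sqrt2).\tag{6}$$

Suppose that all $x_l$ are rational and that all outputs on some cycle receive flow. Multiply (6) around the cycle and cancel $\prod_l(x_l^2-2)\ne0$. The product of the positive numbers $(h+\sqrt2)/(h-\sqrt2)$ then has square 1, so it equals 1. This contradicts (4). Thus the edges served by a rational flow form a forest. ◇

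Therefore $z^*/z^{\mathbb Q}\ge\min\{n/(M-1),\,M/2\}\ge\sqrt{n/2}$. □

The next construction is modelled on the classical fact that the two transversals of four rational lines in space can be irrational.

**Proposition 2.** *For every $n$ there is an instance with $n$ outputs and three specifications such that $z^*=n$ and $z^{\mathbb Q}=1$.*

*Proof.* We write specification vectors with four coordinates that sum to 1. The last coordinate is redundant and can be dropped.

Inputs $1,\dots,4$ have the four unit vectors. One pool mixes inputs 1 and 2, and another mixes inputs 3 and 4. For $j=1,\dots,n$, let
$$G_j=(1,0,j,1),\qquad H_j=(0,1,2,j).$$
Output $j$ is adjacent to both pools and to a private input with vector $H_j/(j+3)$. It requires the blend $(G_j+H_j)/(2j+5)$ exactly.

Suppose that output $j$ receives $(2j+5)\alpha>0$ units, of which $(j+3)\beta$ come from its private input. Let $V\in\mathbb R^4$ list the amounts of inputs $1,\dots,4$ that it receives. The specification constraint is
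$$V=\alpha G_j+(\alpha-\beta)H_j.$$
Thus $V_1>0$ and $V_3>0$. Writing $x=V_2/V_1=1-\beta/\alpha$, we have
$$\frac{V_4}{V_3}=\frac{1+jx}{j+2x}.$$

The ratios $V_2/V_1$ and $V_4/V_3$ describe the compositions of the two pools, so they do not depend on $j$. If two outputs $j\ne j'$ receive flow, equating the expressions for $V_4/V_3$ gives $(j'-j)(1-2x^2)=0$. A rational flow therefore serves at most one output.

For $x=1/\sqrt2$, the ratio $V_4/V_3$ equals $1/\sqrt2$ for every $j$, and $\beta=(1-x)\alpha\ge0$. So all outputs can be filled and $z^*=n$. Finally, $z^{\mathbb Q}\ge1$ by (3). □

*Proof of Theorem 1.* Propositions 1 and 2 give the lower bounds, and (3) gives the upper bound in part 3. The upper bounds in parts 1 and 2 follow from Theorem 2 below by letting $\epsilon\to0$. □

## 4. A MILP Restriction of Polynomial Size

### 4.1. The Batch Restriction

The model $\mathbb U(\tau)$ grows linearly with its denominator. The model $\mathbb A(\tau)$ grows only logarithmically, but it can fail even for one specification.

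**Example 1.** Take two pools of fixed specification values 0 and 1, and two outputs requiring exactly $1/2$ and $1/3$. Use the weights and capacities of Section 3, so that $z^*=2$. If both outputs receive flow, then $y_{21}/y_{22}=2\,y_{11}/y_{12}$. In $\mathbb A(\tau)$, each of these two ratios has the form $\theta/(1-\theta)$ with $\theta\in(0,1)$ dyadic, and so is a quotient of odd integers. Hence $z^{\mathbb A}(\tau)=1$ for every $\tau$.

We therefore let the MILP choose a denominator for each pool. Pool $l$ prepares a batch containing $u_{il}$ units of input $i$, and sends $k_{lj}\in\{0,\dots,2^\tau-1\}$ batches to output $j$. We expand $k_{lj}$ in binary, a standard device for bilinear terms (see Gupte et al. 2013). The *batch restriction* $\mathbb B(\tau)$ maximizes (1a) subject to (1c), (1d) and
$$v_{ilj}=\sum_{t=0}^{\tau-1}2^tw_{iljt},\qquad 0\le u_{il}\le c_l,\qquad\zeta_{ljt}\in\{0,1\},$$
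$$0\le w_{iljt}\le c_l\zeta_{ljt},\qquad u_{il}-c_l(1-\zeta_{ljt})\le w_{iljt}\le u_{il}.$$

These constraints say that $v_{ilj}=k_{lj}u_{il}$ with $k_{lj}=\sum_t2^t\zeta_{ljt}$, which implies (1b) for suitable $q$ and $y$. Thus $\mathbb B(\tau)$ is a MILP restriction of size polynomial in $N$ and $\tau$. It has the same number of binary variables as $\mathbb U(\tau)$ and $\mathbb A(\tau)$.

**Theorem 2 (Guarantees of Polynomial-Size MILPs).** *Let $0<\epsilon<1$.*

1. *If $d\le1$, then $z^{\mathbb S}(\tau)\le(1+\epsilon)\,z^{\mathbb B}(\tau)$ for all $\tau\ge\operatorname{poly}(N,\log(1/\epsilon))$.*
2. *If $d=2$, then $z^{\mathbb S}(\tau)\le(2+\epsilon)\sqrt n\,z^{\mathbb B}(\tau)$ for all $\tau\ge2^{O(1/\epsilon)}\operatorname{poly}(N)$.*

*The polynomials and the constant in $O(1/\epsilon)$ do not depend on the instance.*

Since $z^{\mathbb B}(\tau)\le z^{\mathbb Q}\le z^*\le z^{\mathbb S}(\tau)$, both MILPs are within the stated factor of $z^*$.

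### 4.2. Repairing a Solution of the Relaxation

We use the standard fact that the vertices of a rational polytope have encoding length polynomial in that of its description (Schrijver 1986, Chapter 10).

**Geometry.** Choose $d$ coordinates that parametrize the affine hull of the $\lambda^i$. We may then work in $\mathbb R$ if $d\le1$ and in $\mathbb R^2$ if $d=2$. The admissible blends at output $j$ form a rational interval or polygon $B_j$, possibly degenerate. Outputs with $B_j=\emptyset$ receive no flow and are ignored.

The *data points* are the $\lambda^i$ and the vertices of the $B_j$. There are polynomially many, each of polynomial encoding length. In particular, distinct data points are at least $2^{-\operatorname{poly}(N)}$ apart. Let $X$ be their convex hull.

**Estimates.** We write $O_N(\rho)$ for a quantity of absolute value at most $2^{\operatorname{poly}(N)}\rho$. The proofs use finitely many such polynomials, and none depends on $\epsilon$, $\tau$ or the scales chosen below.

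If $z^{LP}=0$, the theorem is trivial. Otherwise $z^{\mathbb S}(\tau)\ge z^{LP}/n\ge2^{-\operatorname{poly}(N)}$ by (3). We can therefore fix $\gamma=\epsilon\,2^{-\operatorname{poly}(N)}$ so small that every term $O_N(\gamma)$ below is at most $\frac\epsilon6\min\{1,z^{\mathbb S}(\tau)\}$.

Each part of the proof specifies a smallest scale $\delta_0\le\gamma$. A rational vector, or a line with a rational equation, is *short* if its encoding length is polynomial in $N$ and $\log(1/\delta_0)$. We assume that $\tau$ exceeds a sufficiently large polynomial in these two quantities. In particular, $2^{-\tau}\le\delta_0$.

**The reference solution.** Fix an optimal solution $(q,y,v)$ of $\mathbb S(\tau)$. Let $z_j$ be the contribution of output $j$ to its value, and let $z(J')=\sum_{j\in J'}z_j$. We have $z_j\ge0$, since the flow into any one output can be set to zero.

Put $p_l=\sum_iq_{il}\lambda^i$. Let $m_j\in B_j$ be the blend that $v$ delivers to $j$, chosen arbitrarily in $B_j$ if there is no flow. Let $D_j$ be the matrix with columns $y_{lj}(p_l-m_j)$, $l\in L$, and denote its singular values by $\sigma_{j1}\ge\sigma_{j2}$. Writing $\mathbf 1$ for the all-ones vector, we get from (2) that
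$$\|D_j\mathbf 1\|=O_N(\delta_0).\tag{7}$$

A *repair* of a set $J'\subseteq J$ is a flow $v'_{ilj}=q'_{il}y'_{lj}$ such that:

- the compositions $q'$ are short, and (1b) and (1c) hold exactly;
- $v'$ vanishes at outputs outside $J'$;
- $|v'_{ilj}-v_{ilj}|=O_N(\gamma)$ for $j\in J'$.

The vector $y'$ need not be rational. We write $p'_l=\sum_iq'_{il}\lambda^i$.

**Lemma 1.** *Suppose that $v'$ satisfies (1b) and (1c) with short compositions $q'$, and violates (1d) by $O_N(\gamma)$. Then $f(v')\le z^{\mathbb B}(\tau)+O_N(\gamma)$. In particular, if $J'$ has a repair, then $z(J')\le z^{\mathbb B}(\tau)+O_N(\gamma)$.*

*Proof.* Scaling $v'$ by $1-O_N(\gamma)$ makes it feasible. With $q'$ fixed, problem (1) is an LP in $y$, which has a short optimal vertex. Write this vertex as $(k_{lj}/M)$ with a common denominator $M$ and integers $k_{lj}<2^\tau$.

Set $u_{il}=q'_{il}/M$ at pools that carry flow, and $u_{il}=0$ at the others. Then $u_{il}\le c_l$, and we obtain a feasible point of $\mathbb B(\tau)$ with the same value as the vertex. □

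The next two lemmas move pools, and the one after them adjusts flows. The first is a version of the error bound of Hoffman (1952).

**Lemma 2.** *Let a polytope $Q$ and a system $Ax\le b$ have encoding length polynomial in $N$, and let $\delta_0\le\rho\le\gamma$. If $x\in Q$ violates the system by $O_N(\rho)$, then some short $x'\in Q$ satisfies it and has $\|x'-x\|=O_N(\rho)$.*

*Proof.* Consider the polytope
$$\{(\xi,s):\xi\in Q,\ A\xi\le b+s\mathbf 1,\ 0\le s\le1\}.$$
It contains $(x,s)$ for some $s=O_N(\rho)$. Write this point as a convex combination of polynomially many vertices.

At each vertex, either $s=0$ or $s\ge2^{-\operatorname{poly}(N)}$. Vertices of the second kind thus have total weight $O_N(\rho)<1/2$. Delete them and renormalize. Then round the weights to multiples of $1/\lceil1/\delta_0\rceil$, keeping their sum equal to 1. □

**Lemma 3.** *Let $d=2$, $\eta\le\gamma$ and $\delta_0\le\rho\le\gamma\eta$. Let $\ell$ be a short line such that every data point lies on $\ell$ or at distance at least $\eta/2$ from it. Suppose that a convex combination $\sum_s\theta_sx_s$ of polynomially many data points is within $O_N(\rho)$ of $\ell$. Then there are short convex weights $\theta'$ with $\sum_s\theta'_sx_s\in\ell$ and $\|\theta'-\theta\|=O_N(\rho/\eta)$.*

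*Proof.* Assume that the combination is not already on $\ell$. If some $x_s$ lies strictly on the other side of $\ell$, shifting a weight $O_N(\rho/\eta)$ to $x_s$ moves the combination onto $\ell$. Otherwise, the points $x_s\notin\ell$ have total weight $O_N(\rho/\eta)<1/2$, and we delete them and renormalize.

The new weights lie in the polytope of all convex weights whose combination is on $\ell$. This polytope has short vertices, so we can round as in Lemma 2. □

**Lemma 4.** *Let $\sigma_{jk}\ge\eta$ for some $k\in\{1,2\}$, where $\eta\le\gamma$, and let $\delta_0\le\rho\le\gamma\eta$. Let $q'_l\in\Delta_l$, $l\in L$, and $m'_j\in B_j$ be within $O_N(\rho)$ of $q_l$ and $m_j$. Let $L'\subseteq L$ be such that $y_{lj}\le\rho$ for $l\notin L'$, and such that the vectors $p'_l-m'_j$, $l\in L'$, span a space of dimension at most $k$. Then there are flows $y'_{lj}\ge0$, supported on $L'$, with*
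$$\sum_ly'_{lj}(p'_l-m'_j)=0\qquad\text{and}\qquad|y'_{lj}-y_{lj}|=O_N(\gamma).$$

*Proof.* Let $D'$ have columns $y_{lj}(p'_l-m'_j)$ for $l\in L'$, and zero columns otherwise. Then $\|D'-D_j\|=O_N(\rho)\le\eta/2$. Hence the $k$th singular value of $D'$ is at least $\eta/2$. Since $D'$ has rank at most $k$, this is its smallest nonzero singular value.

By (7), $\|D'\mathbf 1\|=O_N(\rho)$. The minimum-norm solution $\xi$ of $D'\xi=D'\mathbf 1$ therefore satisfies $\|\xi\|=O_N(\rho/\eta)=O_N(\gamma)<1$. Set $y'_{lj}=(1-\xi_l)y_{lj}$ for $l\in L'$. □

### 4.3. Dimension at Most One

*Proof of Theorem 2, part 1.* Let $\delta_0=\gamma^{2n+3}$. Among the $n+1$ disjoint intervals $(\gamma^{2t+3},\gamma^{2t+1})$, $0\le t\le n$, one contains none of the numbers $\sigma_{j1}$. Write it as $(\gamma^2\eta,\eta)$.

For an output with $\sigma_{j1}\le\gamma^2\eta$, put $L_j=\{l:y_{lj}\ge\gamma\}$. Every $l\in L_j$ satisfies $|p_l-m_j|\le\gamma\eta$. Apply Lemma 2 to each pool $l$, with $Q=\Delta_l$ and $\rho=\gamma\eta$. This gives a short $q'_l$ such that $p'_l\in B_j$ for all of these outputs with $l\in L_j$. At each such output, keep the flows from $L_j$ and delete the rest. Then (1c) holds by convexity of $B_j$.

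Every other output has $\sigma_{j1}\ge\eta$. For it, apply Lemma 4 with $k=1$, $L'=L$, $m'_j=m_j$ and $\rho=\gamma\eta$.

We have obtained a repair of $J$. Lemma 1 gives $z^{\mathbb B}(\tau)\ge(1-\epsilon/6)z^{\mathbb S}(\tau)$, which implies the claimed inequality. Finally, $\log(1/\delta_0)$ is polynomial in $N$ and $\log(1/\epsilon)$. □

### 4.4. Dimension Two

We first record a geometric fact. Call two lines *$\rho$-close* if the distances from any point of $X$ to the two lines differ by $O_N(\rho)$.

> **(F)** If two points of $X$ at distance at least $r$ are both within $\alpha$ of each of two lines, then the lines are $(\alpha/r)$-close.

Indeed, each line makes an angle of sine at most $2\alpha/r$ with the segment joining the two points, and $X$ has diameter $O_N(1)$.

Two steps of the proof use familiar devices. Claim 6 uses a common random order, as in min-wise hashing (Broder 1997). Claim 7 removes large stars greedily, as in the coloring algorithm of Wigderson (1983).

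*Proof of Theorem 2, part 2.* Let $\ell_j$ be the line through $m_j$ in the direction of a leading left singular vector of $D_j$. Then
$$y_{lj}\operatorname{dist}(p_l,\ell_j)\le\sigma_{j2}\qquad\forall l\in L.\tag{8}$$
Let $\omega_{j1}\le\omega_{j2}$ be the distances from $\ell_j$ to the two distinct data points nearest to it.

Put $T=\lceil24/\epsilon\rceil$, $\eta_t=\gamma^{11^t}$ and $\delta_0=\eta_T$. The four numbers $\sigma_{j1},\sigma_{j2},\omega_{j1},\omega_{j2}$ meet at most four of the $T$ disjoint intervals $(\eta_{t+1},\eta_t)$, $0\le t<T$. By averaging, one of these intervals, say $(\eta^{11},\eta)$, has the following property. The set $J_0$ of outputs whose four numbers all avoid it satisfies
$$z(J_0)\ge(1-\epsilon/6)\,z^{\mathbb S}(\tau).\tag{9}$$

Let $L_j=\{l:y_{lj}\ge\eta^2\}$. Each $j\in J_0$ is of exactly one of four types:

- **(a)** $\sigma_{j2}\ge\eta$;
- **(b)** $\sigma_{j1}\le\eta^{11}$;
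- **(c)** $\sigma_{j1}\ge\eta$, $\sigma_{j2}\le\eta^{11}$ and $\omega_{j2}\le\eta^{11}$;
- **(d)** $\sigma_{j1}\ge\eta$, $\sigma_{j2}\le\eta^{11}$ and $\omega_{j2}\ge\eta$.

We call outputs of type (d) *fragile*. For $l\in L_j$, the point $p_l$ is within $\eta^9$ of $m_j$ in type (b). By (8), it is within $\eta^9$ of $\ell_j$ in types (c) and (d).

For fragile $j$, the set $L_j$ is nonempty. Otherwise all columns of $D_j$ would have norm $O_N(\eta^2)$, contradicting $\sigma_{j1}\ge\eta$.

**Claim 4.** *The set of all outputs of types (a), (b) and (c) has a repair.*

For $j$ of type (c), let $\ell'_j$ be the line through the two data points nearest to $\ell_j$. Its equation has encoding length polynomial in $N$. By (F), it is $\eta^{11}$-close to $\ell_j$.

For each pool $l$, consider the following linear conditions on $q'_l\in\Delta_l$:

- $p'_l\in B_j$ for all $j$ of type (b) with $l\in L_j$;
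- $p'_l\in\ell'_j$ for all $j$ of type (c) with $l\in L_j$.

The vector $q_l$ violates them by $O_N(\eta^9)$. Lemma 2 gives a short solution $q'_l$ within $O_N(\eta^9)$ of $q_l$. For type (c), it also gives a point $m'_j\in B_j\cap\ell'_j$ within $O_N(\eta^9)$ of $m_j$.

At outputs of type (b), keep only the flows from $L_j$. At the others, apply Lemma 4 with $\rho=\eta^2$. Use $k=2$, $L'=L$ and $m'_j=m_j$ for type (a). Use $k=1$ and $L'=L_j$ for type (c). ◇

**Claim 5.** *Let $J'$ be a set of fragile outputs, and suppose that some pool $l_0$ belongs to $L_j$ for all $j\in J'$. Then $J'$ has a repair in which each $j\in J'$ is fed only by pools of $L_j$, and the points $p'_l$, $l\in L_j$, are collinear.*

Put $x=p_{l_0}$. All lines $\ell_j$, $j\in J'$, pass within $\eta^9$ of $x$. We first move the pools near $x$ to a common short point, and then replace the lines by short lines through that point.

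*Moving the center.* We distinguish two cases.

- Case 1: some data point $o$ is within $\eta^3$ of $x$. Set $r=\eta^3$.
- Case 2: there is no such data point. Set $r=\eta^6$.

Call pool $l$ *central* if $\|p_l-x\|\le r$. Consider the system in the variables $x'\in X$ and $q'_l\in\Delta_l$, $l$ central, that requires $p'_l=x'$ for all central $l$. In Case 1, add the equation $x'=o$. The point formed by $x$ and the $q_l$ violates this system by $O_N(r)$. Lemma 2 gives a short solution within $O_N(r)$ of that point.

*Grouping the lines.* Join two outputs of $J'$ if their sets $L_j$ share a noncentral pool $l$. The points $x$ and $p_l$ are then more than $r$ apart, and both lie within $\eta^9$ of the two lines. Since $\eta^9/r\le\eta^3$, the lines are $\eta^3$-close by (F). A connected component has at most $n$ members, so all its lines are $\eta^3$-close to one another.

*Choosing the new lines.* Fix a component and a member $j$. We construct a short line $\ell'$ through $x'$ that is $\eta^3$-close to $\ell_j$ and satisfies the hypothesis of Lemma 3.

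Since $\omega_{j2}\ge\eta$, at most one data point is at distance less than $\eta$ from $\ell_j$. Call it *exceptional*. By closeness, all other data points will be at distance at least $\eta/2$ from $\ell'$. It therefore suffices that $\ell'$ contain the exceptional point, if there is one.

In Case 1, the point $o=x'$ is within $\eta^3+\eta^9<\eta$ of $\ell_j$, so it is the exceptional point. In this case, and also when there is no exceptional point, let $\ell'$ pass through $x'$ in a short direction within angle $\eta^3$ of that of $\ell_j$. As $x'$ is within $O_N(\eta^3)$ of $\ell_j$, the two lines are $\eta^3$-close.

It remains to treat Case 2 with an exceptional point $o'$. Because $j\in J_0$, this point is within $\eta^{11}$ of $\ell_j$. The point $x'$ is within $O_N(\eta^6)$ of $\ell_j$, and
$$\|x'-o'\|\ge\eta^3-O_N(\eta^6)\ge\eta^3/2.$$
By (F), the line $\ell'$ through $x'$ and $o'$ is $\eta^3$-close to $\ell_j$.

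*Completing the repair.* For every $j$ in the component, the point $m_j$ and the noncentral points $p_l$, $l\in L_j$, are within $O_N(\eta^3)$ of $\ell'$. Lemma 3 moves them onto $\ell'$, changing the convex weights by $O_N(\eta^2)$. For $m_j$ we use the vertices of $B_j$, so that $m'_j\in B_j$.

No noncentral pool is used by two components, so these moves do not conflict. Central pools lie at $x'$, which is on every new line. Give all remaining pools short compositions within $O_N(\eta^2)$ of the old ones. Finally, apply Lemma 4 to each $j\in J'$ with $k=1$, $L'=L_j$ and $\rho=\eta^2$. ◇

**Claim 6.** *Let $J'$ be a set of fragile outputs such that each pool belongs to at most $\kappa\ge1$ of the sets $L_j$, $j\in J'$. Then $z(J')\le(2\kappa-1)\big(z^{\mathbb B}(\tau)+O_N(\gamma)\big)$.*

Apply Claim 5 separately to each singleton $\{j\}\subseteq J'$. This gives a flow $v^j$ into $j$ from collinear pools of $L_j$.

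Measure positions along their line from the blend of $v^j$. The flow-weighted positions sum to zero. By matching flow on one side against flow on the other, we can split $v^j$ into finitely many *pieces*, each using at most two pools and each having that same blend. Discard the pieces of negative objective value. The remaining pieces of $j$ have total value at least $z_j-O_N(\gamma)$.

Order $J'$ uniformly at random, and assign each pool $l$ to the first output $j$ with $l\in L_j$. Keep a piece of $j$ if all its pools are assigned to $j$. At most $2\kappa-2$ other outputs compete for these pools, so the piece is kept with probability at least $1/(2\kappa-1)$. For some order, the kept pieces therefore have value at least $(z(J')-O_N(\gamma))/(2\kappa-1)$.

In the kept flow, each pool feeds at most one output $j$ and has the short composition used in $v^j$. Thus (1b) and (1c) hold. The flow is at most $\sum_jv^j$ on every path, so it violates (1d) by $O_N(\gamma)$. Lemma 1 now applies. ◇

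Let $Z=z^{\mathbb B}(\tau)+O_N(\gamma)>0$ be a common upper bound for the expressions of this form in Lemma 1 and Claim 6.

**Claim 7.** $z(J_0)\le2\sqrt n\,Z$.

Let $F_0$ be the set of fragile outputs. Given $F_s$, choose a pool that belongs to the largest number $n_s$ of sets $L_j$, $j\in F_s$. Remove those $n_s$ outputs to obtain $F_{s+1}$. Then $\sum_sn_s\le n$, and $n_s=0$ only if $F_s$ is empty.

Put $C=z(J_0)/Z$. For any $s\ge0$, the set $J_0$ consists of the nonfragile outputs, the first $s$ removed groups, and $F_s$. Claims 4–6 and Lemma 1 give
$$C\le1+s+\max\{2n_s-1,\,0\}.$$
Hence $n_s\ge(C-s)/2$ for every integer $s$ with $0\le s<C-1$.

If $C\le1$, there is nothing to prove. Otherwise let $k=\lceil C\rceil-1$, so that $0<C-k\le1\le k$. Then
$$n\ \ge\ \sum_{s=0}^{k-1}\frac{C-s}{2}\ =\ \frac{C^2-(C-k)^2+k}{4}\ \ge\ \frac{C^2}{4}.$$
Thus $C\le2\sqrt n$. ◇

By (9), Claim 7 and the choice of $\gamma$,
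$$(1-\epsilon/3)\,z^{\mathbb S}(\tau)\le2\sqrt n\,z^{\mathbb B}(\tau).$$
Since $2/(1-\epsilon/3)\le2+\epsilon$, the claimed inequality follows. Finally, $\log(1/\delta_0)=11^T\log(1/\gamma)=2^{O(1/\epsilon)}\operatorname{poly}(N)$, which gives the bound on $\tau$. □

## 5. Comments

### 5.1. On the Scope of the Results

The identity $\sup_\tau z^{\mathbb U}(\tau)=z^{\mathbb Q}$ turns Theorem 1 into a statement about the uniform model.

**Corollary 1.** *If $d\le1$, then $\sup_\tau z^{\mathbb U}(\tau)=z^*$. If $d=2$, then $\sup_\tau z^{\mathbb U}(\tau)\ge z^*/(2\sqrt n)$, and this bound is tight up to a constant factor. For every $n$, there is an instance with three specifications on which $z^{\mathbb U}(\tau)=z^*/n$ for all $\tau$ simultaneously.*

Because $d\le|I|-1$, the upper bounds also hold for any number of specifications when there are few inputs. Two inputs give the factor $1+\epsilon$, and three give $(2+\epsilon)\sqrt n$.

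The bound for $\mathbb S(\tau)$ is consistent with the tight examples of Dey and Gupte, which have dimension one. Their examples are built after the mesh is fixed. Theorem 2 shows that the encoding length of such examples must grow as the mesh is refined.

There are two limitations. First, the lower bounds concern exact feasibility, and their instances prescribe blends exactly. If a tolerance is allowed in (1c), a close rational approximation of an optimal flow becomes acceptable. Second, Theorem 2 bounds the size of the MILPs and not the time needed to solve them. The values of $\tau$ given by the proof are far too large for practice, and we have not tested $\mathbb B(\tau)$ computationally.

### 5.2. Open Questions

**Question 1.** *The constant in dimension two.* Does $\Gamma_2(n)/\sqrt n$ converge, and if so, to which value in $[1/\sqrt2,\,2]$?

**Question 2.** *Polynomial time.* Is there a polynomial-time $O(\sqrt n)$-approximation algorithm for two specifications? By Theorem 1, its guarantee would be optimal up to a constant factor among algorithms that return exactly feasible rational flows.
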